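# Exact rate of divergence of the nonparametric likelihood ratio test for Gaussian mixtures in growing dimension

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider the nonparametric likelihood ratio test (NPLRT) of the $d$-variate standard normal distribution against all Gaussian location mixtures. Neither the support of the mixing distribution nor the growth of $d=d_n$ is restricted. We give an explicit sequence $R_n$ such that, under the null, the statistic divided by $R_n$ tends to one in probability whenever $d_n\to\infty$. The formula changes form near $d=\frac12\log_2\log n$, at $d\asymp\sqrt{\log n}$ and at $d=2\log n$. It also gives the exact order in fixed dimension. In particular, the univariate upper bound $\log n$ of Jiang and Zhang improves to the sharp order $\sqrt{\log n}$, without their support condition.

*Keywords:* convex duality; Gaussian mixtures; growing dimension; likelihood ratio test; phase transition

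## 1. Introduction

Let $\varphi$ be the $N(0,I_d)$ density. A distribution $G$ on $\mathbb R^d$ generates the location mixture
$$f_G(x)=\int\varphi(x-u)\,dG(u).$$
Given an i.i.d. sample $X_1,\dots,X_n$, the NPLRT rejects the hypothesis that its density is $\varphi$ for large values of
$$\Lambda_n(U)=\sup_{G(U)=1}\sum_{i=1}^n\log\frac{f_G(X_i)}{\varphi(X_i)},\tag{1.1}$$
where $U$ is a closed set of admissible means. Our subject is the null behavior of the unrestricted statistic $\Lambda_n=\Lambda_n(\mathbb R^d)$.

For $d=1$, Hartigan [6] showed that $\Lambda_n$ diverges. Two-component alternatives give the rate $\log\log n$ (Bickel and Chernoff [2]; Liu and Shao [10]). For a fixed compact $U$ the statistic is tight (Azaïs, Gassiat and Mercadier [1]; Zhang and Volgushev [15]). Jiang and Zhang [7] obtained $\Lambda_n=O_P((\log n)^2)$ for $d=1$. In [8] they proved $\Lambda_n([-M_n,M_n])=O_P(M_n^2)$ when $M_n^2\le a_0\log n$ with $a_0<1/\log 9$. They also proved a lower bound of order $\sqrt{\log n}$ for $M_n\asymp\sqrt{\log n}$, and left the exact rate open.

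The closest multivariate results concern the squared Hellinger risk of the maximizer in fixed dimension. Saha and Guntuboyina [13] bounded it by a multiple of $(\log n)^{d+1}/n$. Wang and Li [14], extending univariate work of Hundrieser and Manole, reduced this to $(\log n)^d/n$, the minimax rate over sub-Gaussian mixing distributions. None of these results identifies the order of $\Lambda_n$, and none treats growing dimension.

We use the following notation. Put $L=\log n$, $r_u(x)=e^{u\cdot x-|u|^2/2}$ and $\mathbb B(M)=\{u:|u|\le M\}$. The vector $Z$ is $N(0,I_d)$, $\mathbb Pg=Eg(Z)$, and $\mathbb P_n$ denotes the sample average. The univariate normal density and upper tail are $\phi$ and $\bar\Phi$. The positive constants $c,C$ do not depend on $n$ or $d$. "With large probability" means with probability tending to one.

Define
$$V=\frac{L^{d/2}}{\Gamma(d/2+1)},\qquad \psi(t)=t_+-1+e^{-t_+},\qquad \beta(\gamma)=\sup_{z\ge0}\frac{e^{-z^2/2}}{\bar\Phi(z-\gamma)}.$$
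With $\gamma_n=d/\sqrt{8L}$ and $\beta_n=\beta(\gamma_n)$, let $R_n=R_{1,n}+R_{2,n}$, where
$$R_{1,n}=\frac{d\log(ed)}{2^{d+1}}\,V,\qquad R_{2,n}=\beta_n\,nE\,\psi\big(|Z|^2/2-L\big).\tag{1.2}$$

**Theorem 1.** *Let $X_1,\dots,X_n$ be i.i.d. $N(0,I_d)$. For every sequence $d=d_n\to\infty$,*
$$\Lambda_n/R_n\to1\quad\text{in probability}.$$
*For every sequence $d_n$, bounded or not, both $\Lambda_n/R_n$ and $R_n/\Lambda_n$ are bounded in probability.*

The two terms have different sources. The first comes from Gaussian fluctuations of the score at means in the ball of radius $\sqrt{L/2}$. The second comes from observations of norm about $\sqrt{2L}$ or more, each of which can be fitted by its own component. The factor $\beta_n$ is the gain from placing that component closer to the origin than the observation. Section 5 evaluates $R_n$ in each regime.

Section 2 introduces a dual problem. Sections 3 and 4 prove the upper and lower halves of Theorem 1. Section 5 discusses consequences, and Section 6 proves the lemmas. By passing to subsequences, we assume throughout that $d$ is fixed or tends to infinity, that $d/L\to\alpha\in[0,\infty]$, and that $\gamma_n\to\gamma_0\in[0,\infty]$. Likewise, a comparison such as $d\le\log L$ is assumed to hold for all $n$ or for none.

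## 2. The dual problem

For a finite nonnegative measure $w$ of mass $|w|$, write $y_w=\int r_u\,dw(u)$. For closed $U$, define
$$T(U)=\sup_{w\text{ on }U}\Big\{\sum_{i=1}^n\log\big(1+y_w(X_i)\big)-n|w|\Big\},\qquad T=T(\mathbb R^d).\tag{2.1}$$
Taking $G=(\delta_0+w)/(1+|w|)$ shows that $T\le\Lambda_n$. The advantage of $T$ is its subadditivity. Since $\log(1+y+y')\le\log(1+y)+\log(1+y')$ for $y,y'\ge0$,
$$T(U\cup U')\le T(U)+T(U').\tag{2.2}$$

Let $h(a)=a-1-\log a$, and note that $h(1-b)\ge b^2/2$ for $0\le b<1$. We call $a\in(0,1]^n$ a *certificate on $U$* if
$$D_a(u):=\mathbb P_n(ar_u)\le1\quad\text{for all }u\in U.$$
Its cost is $\mathcal C(a)=\sum_ih(a_i)$. Projecting $u$ onto a ball that contains the sample does not decrease any $r_u(X_i)$. A certificate on such a ball is therefore a certificate on $\mathbb R^d$. The first lemma is a version of the mixture duality of Lindsay [9].

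**Lemma 1.** *$T(U)$ is the least cost of a certificate on $U$. The supremum (2.1) is attained at some $\hat w$. The vector $a_i=1/(1+y_{\hat w}(X_i))$ is an optimal certificate, and $|\hat w|=\mathbb P_n(1-a)$.*

**Lemma 2.** *For large $n$, all $d$, and every cube $U=v+[-1,1]^d$ with $|v|\le8\sqrt L$,*
$$\Pr\{T(U)>t\}\le C^dt^{-2},\qquad0<t\le\sqrt n.$$

The next lemma converts a bound for $T$ into a bound for $\Lambda_n$.

**Lemma 3.** *Let $\alpha\le2$ and fix $\vartheta\in(0,1]$. Let $a=1-b\in(0,1]^n$ be a random vector that is a certificate on $U=U_n$ with large probability. Put*
$$\omega=\mathbb P_nb+d^2|\mathbb P_n(bx)|+e^{2\sqrt d}n^{-1/2}.$$
*Then $\Lambda_n(U)\le\mathcal C(a)+O_P(1)\,n\min\{\omega,\ e^{\vartheta^2d/2}\omega^2\}$.*

## 3. Upper bound for the rate of divergence

We first record some elementary facts.

**Lemma 4.**

(i) *$\beta$ is continuous on $(0,\infty)$ and at least one. It tends to one at infinity, and $\gamma\beta(\gamma)\to\sqrt{2\pi}/e$ as $\gamma\to0$. Hence $\beta_n\asymp1+\sqrt L/d$, and $\beta(\gamma_n')\sim\beta_n$ whenever $\gamma'_n\sim\gamma_n$.*

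(ii) *$R_n\ge(cL/d)^{d/2}$ and $R_{2,n}\ge cV/\sqrt L$. If $\alpha=0$, then $R_{2,n}\sim\beta_nVd/(4L)$. If $d\ge\log L$, then $R_{1,n}=o(R_{2,n})$.*

(iii) *If $d\to\infty$, $0\le g_n(x)\le C(L+|x|^2)$ and $n\mathbb Pg_n=O(R_n)$, then $n(\mathbb P_n-\mathbb P)g_n=o_P(R_n)$.*

(iv) *For $d\ge3$ and $z>0$, $\int_{S^{d-1}}e^{z(\sigma_1-1)}d\sigma\le(2\pi/z)^{(d-1)/2}$. Consequently, for $|u|=s>0$, the density $p_s$ of $|u+Z|$ satisfies*
$$p_s(t)\le(t/s)^{(d-1)/2}\phi(t-s).$$

Suppose that $d\to\infty$ and $\alpha\le2$. We construct a function of $|x|$ that has the right cost and is a certificate on all but a very small fraction of cubes. Fix $\epsilon\in(0,1)$ and set
$$\lambda(x)=ne^{-|x|^2/2},\quad\kappa=(1+\epsilon)\beta_n,\quad\rho^2=2\log(n/\kappa),\quad A=(1+\epsilon)2^{-d}d\log d+L^{-1}.$$
Thus $\lambda=\kappa$ at radius $\rho\sim\sqrt{2L}$. Define
$$b_1=\Big(1-\frac\lambda\kappa\Big)_+,\qquad b_2=\Big(\frac A{\lambda\vee\kappa}\Big)^{1/2},\qquad b_3=\Big(\frac{1.1^{-d}\,1\{\rho-1\le|x|\le\rho\}}{\lambda\cdot(\rho-|x|+1/\rho)}\Big)^{1/2},$$
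except that $b_3=0$ when $d>\log^2L$. Let $b^*=\max(b_1,b_2,b_3)$ and $a^*=1-b^*$. We identify $a^*$ with its vector of values at the sample.

**Lemma 5.** *Let $d\to\infty$ and $\alpha\le2$.*

(i) *$n\mathbb Ph(a^*)\le(1+\epsilon+o(1))R_n$.*

(ii) *For large $n$ and every cube $U=v+[-1,1]^d$, the probability that $a^*$ is not a certificate on $U$ is at most $d^{-\epsilon d/4}$.*

(iii) *If $0<\alpha<2$, then $n(\mathbb Pb^*)^2\le n^{-c}R_n$ for large $n$ and some $c=c(\alpha)>0$. If $\alpha=2$, then $n\mathbb Pb^*=o(R_n)$.*

**Theorem 2.** *If $d\to\infty$, then $\Lambda_n\le(1+o_P(1))R_n$. If $d$ is fixed, then $\Lambda_n=O_P(R_n)$.*

**Proof of Theorem 2.** Suppose first that $\alpha\le2$. By the bound
$$\Pr(|Z|^2>x)\le2^{d/2}e^{-x/4},\tag{3.1}$$
the sample lies in $\mathbb B(4\sqrt L)$ with large probability. Tile $\mathbb R^d$ by cubes of side 2, and let $U_1,\dots,U_J$ be those that meet this ball. They lie in $\mathbb B(8\sqrt L)$, so $J\le(CL/d)^{d/2}\le C^dR_n$.

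If $d\to\infty$, call $U_j$ bad when $a^*$ is not a certificate on it, and put $p=d^{-\epsilon d/4}$. Lemmas 4(iii) and 5(i) give
$$\mathcal C(a^*)\le(1+\epsilon+o_P(1))R_n.\tag{3.2}$$
If $d$ is fixed, call every cube bad and put $p=1$.

*Case $\alpha=0$.* Here $JC^d=n^{o(1)}$, so Lemma 2 gives $\max_jT(U_j)\le\sqrt n$ with large probability. Moreover,
$$E\sum_{j}\big(T(U_j)\wedge\sqrt n\big)1\{U_j\text{ bad}\}\le J\int_0^\infty\min(p,C^dt^{-2})\,dt\le C^d\sqrt p\,R_n.$$
By Lemma 1, the value of $T$ on the union of the other cubes is at most $\mathcal C(a^*)$. Since $\epsilon$ is arbitrary, (2.2) and (3.2) prove the theorem with $T$ in place of $\Lambda_n$.

To pass to $\Lambda_n$, let $M=(dL)^{1/4}$, so that $M^2/d=\sqrt{L/d}\to\infty$. Summing over the cubes that meet $\mathbb B(M)$ gives
$$T(\mathbb B(M))=O_P\big((CM^2/d)^{d/2}\big).\tag{3.3}$$
Let $1-b'$ and $1-b''$ be the optimal certificates of Lemma 1 on $\mathbb B(M)$ and on $\{|u|\ge M\}$. Their minimum $a$ is a certificate on $\mathbb R^d$, with cost at most $T(\mathbb B(M))+T$. Also $n\mathbb P_nb'^2\le2T(\mathbb B(M))$ and $n\mathbb P_nb''^2\le2T$.

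For $|x|\le M/4$ and $|u|\ge M$ we have $r_u(x)\le e^{-M^2/4}$. Lemma 1 therefore gives $b_i''\le e^{-M^2/4}\mathbb P_nb''$ when $|X_i|\le M/4$. For the remaining observations, and for $b'$, use the Cauchy–Schwarz inequality and (3.1). The quantity $\omega$ associated with $a$ then satisfies
$$n\omega^2=O_P(1)\big\{d^5T(\mathbb B(M))+d^4e^{-cM^2}T+e^{4\sqrt d}\big\}.$$
By (3.3) and $R_n\ge(cL/d)^{d/2}$, both $T(\mathbb B(M))$ and $e^{d/2}n\omega^2$ are $o_P(R_n)$. Lemma 3 with $\vartheta=1$ yields $\Lambda_n\le T+o_P(R_n)$.

*Case $0<\alpha\le2$.* Now $J\le C^d$, so with large probability no cube is bad and $a^*$ is a certificate on $\mathbb R^d$. By symmetry, $|\mathbb P_n(b^*x)|=O_P(\sqrt{d/n})$. Hence $\omega=O_P(\mathbb Pb^*+n^{-1/2+o(1)})$. Stirling's formula and Lemma 4(ii) give
$$R_n\ge(2e/\alpha)^{d/2}n^{o(1)}.\tag{3.4}$$
If $\alpha<2$, Lemma 5(iii) gives $e^{\vartheta^2d/2}n\omega^2=o_P(R_n)$ for small $\vartheta$. If $\alpha=2$, it gives $n\omega=o_P(R_n)$. In both cases Lemma 3 and (3.2) finish the proof.

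*Case $\alpha>2$.* Let $X_i''$ consist of the coordinates of $X_i$ after the first $\lfloor2L\rfloor$. The preceding case bounds the statistic computed from the first $\lfloor 2L\rfloor$ coordinates by $O_P(n\sqrt L)$. Applying $r_u(x)\le e^{|x|^2/2}$ in the remaining coordinates gives
$$\Lambda_n\le O_P(n\sqrt L)+\tfrac12\sum_i|X_i''|^2=(1+o_P(1))\,n(d/2-L).$$
Finally $R_n\sim n(d/2-L)$, because $\beta_n\to1$ and $t_+-1\le\psi(t)\le t_+$. □

**Remark 1.** Let $d$ be fixed and $1\le M_n\le\sqrt L$. As in (3.3), the optimal certificate on $\mathbb B(M_n)$ has cost $O_P(M_n^d)$, and hence $n\omega^2=O_P(M_n^d)$. Lemma 3 and Theorem 2 now give, for every $M_n\ge1$,
$$\Lambda_n(\mathbb B(M_n))=O_P\big((M_n\wedge\sqrt{\log n})^d\big).$$
For $d=1$, this replaces $M_n^2$ by $M_n$ in Theorem 3 of [8] and removes its condition on $M_n$.

## 4. Lower bound for the rate of divergence

We use two groups of components, one for each term of (1.2). The first group refines the construction in [8], which puts mass at the points of a grid where the standardized score is positive. To reach the exact constant we use a fine grid and a threshold close to $\sqrt{d\log d}$.

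**Theorem 3.** *If $d\to\infty$, then $T\ge(1-o_P(1))R_n$. If $d$ is fixed, then $R_n/T=O_P(1)$.*

Since $T\le\Lambda_n$, Theorems 2 and 3 together prove Theorem 1.

**Proof of Theorem 3.** Let $t_i=|X_i|^2/2-L$. The measure $w=n^{-1}\sum_i(1-e^{-t_i})_+\delta_{X_i}$ shows that $T\ge\sum_i\psi(t_i)$. By Lemma 4, this settles the case $\gamma_0=\infty$.

Assume $\gamma_0<\infty$. In this proof, $\rho^2=2\log(n/\beta_n)$ and $I=\mathbb B(\rho)$. Then $\beta_n\asymp\rho/d$ and $(\rho^2/2L)^{d/2}\to1$. Put
$$\mathsf S(w)=\sum_{X_i\in I}y_w(X_i)-n|w|,\qquad\mathsf Q(w)=\sum_{X_i\in I}y_w(X_i)^2.$$
Since $\log(1+y)\ge y-y^2/2$ for $y\ge0$, any two measures $w_1,w_2$ give
$$T\ge\sum_{X_i\notin I}\log(1+y_{w_2}(X_i))+\mathsf S(w_1)+\mathsf S(w_2)-\tfrac12\big\{\mathsf Q(w_1)^{1/2}+\mathsf Q(w_2)^{1/2}\big\}^2.\tag{4.1}$$

*Step 1: the inner components.* If $d>\log L$, then $R_{1,n}=o(R_n)$ and we take $w_1=0$. Otherwise let
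$$\mathcal U=d^{-1}\mathbb Z^d\cap\{\rho/8\le|u|\le\rho/2-L^{1/4}\},\qquad m=(d\sqrt{2\pi})^{-d}.$$
A volume comparison gives $|\mathcal U|\le e^{O(\log^2L)}$ and
$$\mathcal V:=m|\mathcal U|=(1-4^{-d}+o(1))\,2^{-d}V.$$
For $u,v\in\mathcal U$, set
$$g_u=n^{-1/2}e^{-|u|^2/2}r_u1_I,\qquad S_u=n\mathbb P_ng_u-\sqrt n\,e^{-|u|^2/2},\qquad K_{uv}=e^{-|u-v|^2/2}.$$
Direct calculation gives
$$g_u\le\beta_n^{-1/2}e^{-(\rho/2-|u|)^2},\qquad\sqrt n\,\mathbb Pg_u\le e^{-\rho^2/128},\qquad n\mathbb Pg_ug_v=K_{uv}\Pr(|u+v+Z|\le\rho).$$
The Chernoff bound $\Pr(|Z|>z)\le(ez^2/d)^{d/2}e^{-z^2/2}$, valid for $z^2\ge d$, also gives
$$|ES_u|=\sqrt n\,e^{-|u|^2/2}\Pr(|u+Z|>\rho)\le(e\rho^2)^{d/2}\beta_n^{1/2}e^{-(\rho/2-|u|)^2}.$$
Consequently, the quantities
$$ES_u,\qquad\operatorname{Cov}(S_u,S_v)-K_{uv},\qquad n\mathbb Pg_u^3,\qquad E|n\mathbb P_ng_ug_v-K_{uv}|\tag{4.2}$$
are all $O(e^{-c\sqrt L})$, uniformly on $\mathcal U$.

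We apply Yurinskii's coupling [11, Chapter 10] in the following form. If $\eta_i$ are independent centered vectors in $\mathbb R^k$ and $k\sum_iE|\eta_i|^3\to0$, then on an enlarged probability space $\sum_i\eta_i$ is within $o_P(1)$ of a centered Gaussian vector with the same covariance $\Sigma$. Combine this with (4.2) and the matrix inequality $\|\Sigma^{1/2}-K^{1/2}\|\le\|\Sigma-K\|^{1/2}$. We obtain $(\tilde S_u)\sim N(0,K)$ with $\max_u|S_u-\tilde S_u|=o_P(1)$.

Take $t=1$ if $d$ is fixed, and $t^2=d\log d-2d\sqrt{\log d}$ if $d\to\infty$. Define
$$\xi_u=\frac{1\{\tilde S_u>t\}}{\bar\Phi(t)},\qquad w_1=tm\,n^{-1/2}\sum_{u\in\mathcal U}\xi_ue^{-|u|^2/2}\delta_u.$$
Differentiating the bivariate normal distribution function in its correlation gives
$$\operatorname{Cov}(\xi_u,\xi_v)=\frac1{\bar\Phi(t)^2}\int_0^{K_{uv}}\frac{e^{-t^2/(1+r)}}{2\pi\sqrt{1-r^2}}\,dr\le Ct^2K_{uv}\exp\Big\{\frac{t^2K_{uv}}{1+K_{uv}}\Big\}.\tag{4.3}$$
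By Poisson summation, $m\sum_vK_{uv}^k\le k^{-d/2}(1+O(e^{-d}))$ for $k=1,2$. So $m\sum_u\xi_u$ has mean $\mathcal V$ and variance at most $Ct^2e^{t^2/2}\mathcal V$. This is $o(\mathcal V^2)$, because $\mathcal V\ge(cL/d)^{d/2}$ and $d\le\log L$. It follows that
$$\mathsf S(w_1)=tm\sum_u\xi_uS_u\ge(1-o_P(1))\,t^2\mathcal V.\tag{4.4}$$

Write $\|\xi\|_K^2=m^2\sum_{u,v}\xi_u\xi_vK_{uv}$. By (4.2), $\mathsf Q(w_1)=t^2\|\xi\|_K^2+o_P(1)$. For fixed $d$ this is $O_P(\mathcal V)$. Taking $w_2=0$ and rescaling $w_1$ optimally in (4.1) gives $T\ge\mathsf S(w_1)_+^2/(2\mathsf Q(w_1))$. Since $\mathcal V\asymp R_n$, the theorem follows for fixed $d$.

From now on $d\to\infty$. We have $\|1\|_K^2\le(1+o(1))\mathcal V$. Also $m\,\#\{v:K_{uv}>t^{-2}\}\le(C\log d/d)^{d/2}$, by comparison with a ball of radius $2\sqrt{\log t}+1$. Splitting (4.3) at $K_{uv}=t^{-2}$ gives
$$E\|\xi-1\|_K^2\le Ct^2\mathcal V\big\{2^{-d/2}+e^{t^2/2}(C\log d/d)^{d/2}\big\}=o(\mathcal V).$$
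Therefore
$$\mathsf Q(w_1)\le(1+o_P(1))\,t^2\mathcal V,\qquad\text{where }t^2\mathcal V\sim2R_{1,n}.\tag{4.5}$$

*Step 2: the outer components.* If $\gamma_0>0$, let $z_n$ be a fixed maximizer in the definition of $\beta(\gamma_0)$. If $\gamma_0=0$, let $z_n=1/\gamma_n$. In both cases $z_n=O(\rho/d)$. Put
$$s=\rho-z_n,\qquad e_n=\beta_n^{-1}e^{-z_n^2/2}=n^{-1}e^{s\rho-s^2/2}=n^{-o(1)}.$$
We claim that, for $|u|=s$,
$$\pi_n:=\Pr(|u+Z|>\rho)\le(1+o(1))\,e_n.\tag{4.6}$$
If $\gamma_0>0$, this holds because $|u+Z|-s$ converges in law to $N(\gamma_0,1)$. If $\gamma_0=0$, parts (iv) and (i) of Lemma 4 give
$$\pi_n\le\int_{z_n}^\infty e^{zd/(2s)}\phi(z)\,dz\le\frac{e^{z_nd/(2s)}\phi(z_n)}{z_n-d/(2s)}\sim e\,\gamma_n\phi(z_n)\sim e_n.$$

Let $\tau_i=(|X_i|^2-\rho^2)/2$, $\mathcal O=\{i:\tau_i>0\}$ and $\nu=\beta_nVd/(2L)$. Then $\nu\sim2R_{2,n}\to\infty$ and $\nu=n^{o(1)}$. The density of $\tau_i$, multiplied by $n$, is $\beta_ne^{-\tau}(\rho^2/2+\tau)^{d/2-1}/\Gamma(d/2)$. This equals $(1+o(1))\nu e^{-\tau}$ uniformly on compact sets, and $E|\mathcal O|\sim\nu$. Fix $k>0$ and define
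$$u_i=\frac{sX_i}{|X_i|},\qquad w_2=\frac1{ne_n}\sum_{0<\tau_i\le k}(1-e^{-\tau_i})\,\delta_{u_i}.$$
Uniformly for $0<\tau_i\le k$, we have $r_{u_i}(X_i)/(ne_n)=e^{s(|X_i|-\rho)}=e^{\tau_i-o(1)}$. Hence
$$\log(1+y_{w_2}(X_i))\ge\tau_i-o(1).\tag{4.7}$$

Given $\mathcal O$, the $u_i$ are independent and uniform on the sphere of radius $s$. The average of $r_u(x)$ over this sphere is $p_s(|x|)/p_0(|x|)$. Thus
$$E\{n\mathbb P(y_{w_2}^21_I)\mid\mathcal O\}\le|\mathcal O|\,\frac{e^{s^2}\bar\Phi(2s-\rho)}{ne_n^2}+\frac{|\mathcal O|^2}{ne_n^2}\int_0^\rho\frac{p_s^2}{p_0}.$$
The coefficient of $|\mathcal O|$ is $O(\beta_n/\rho)=O(1/d)$. For the second term, use $np_0(\rho)\sim\rho\nu$, $(\rho/s)^{d-1}=O(1)$ and Lemma 4(iv). They give
$$\frac{p_s(\rho-z)^2}{np_0(\rho-z)}\le\frac C{\rho\nu}\,e^{-z_n^2-(\rho-2z_n)z},\qquad0\le z<\rho.$$
So the coefficient of $|\mathcal O|^2$ is $O(\beta_n^2/(\rho^2\nu))=O(1/(d^2\nu))$. We conclude that $n\mathbb P(y_{w_2}^21_I)=o_P(\nu)$.

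Now condition on $\mathcal O$ and on the observations outside $I$. The other observations are i.i.d. from $\varphi$ conditioned on $I$. The last bound shows that $\mathsf Q(w_2)=o_P(\nu)$ and that $\mathsf S(w_2)$ has conditional variance $o_P(\nu)$. Its conditional mean is at least $-n\pi_n|w_2|-|\mathcal O||w_2|$, and $|\mathcal O||w_2|\le|\mathcal O|^2/(ne_n)=o_P(1)$. By (4.6) and (4.7),
$$\sum_{X_i\notin I}\log(1+y_{w_2}(X_i))+\mathsf S(w_2)\ge\sum_{0<\tau_i\le k}\psi(\tau_i)-o_P(\nu)=\nu\int_0^k\psi(\tau)e^{-\tau}d\tau-o_P(\nu).$$
The integral tends to $1/2$ as $k\to\infty$. Inserting this bound, (4.4) and (4.5) in (4.1) completes the proof. □

## 5. Discussion

### 5.1. The regimes

The equivalents below follow from Lemma 4, dominated convergence in (6.3), and the central limit theorem for $|Z|^2$.

| Dimension | $\Lambda_n$ is asymptotically equivalent to |
|---|---|
| $d\to\infty$, $d=o(\sqrt L)$ | $V\{2^{-d-1}d\log d+e^{-1}\sqrt{\pi/L}\}$ |
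| $d/\sqrt{8L}\to\gamma\in(0,\infty)$ | $\beta(\gamma)\,Vd/(4L)$ |
| $d/\sqrt L\to\infty$, $d/L\to\alpha<2$ | $4Vd/\{L(2-\alpha)^2(4-\alpha)\}$ |
| $(d-2L)/(2\sqrt L)\to x\in\mathbb R$ | $n\sqrt L\,\{\phi(x)+x\bar\Phi(-x)\}$ |
| $(d-2L)/\sqrt L\to\infty$ | $n(d/2-L)$ |

The two terms in the first row cross at $d\sim\frac12\log_2\log n$. Beyond this very small dimension, the extreme observations determine the leading term.

### 5.2. Implications for the test

Let $d\to\infty$. By Theorem 1, the critical value $q_n$ at any fixed level satisfies $q_n\sim R_n$. For a mixture $f$, write $H^2=1-\int\sqrt{f\varphi}$. Markov's inequality applied to $\prod_i(\varphi/f)^{1/2}(X_i)$ gives
$$\Pr\nolimits_f(\Lambda_n\le q_n)\le e^{q_n/2-nH^2}.$$
The power therefore tends to one along every sequence of mixtures with $\liminf2nH^2/R_n>1$.

Theorem 1 is a first-order result. It gives neither the fluctuations about $R_n$ nor the leading constant for fixed $d$, so it does not replace simulation for calibrating the test.

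## 6. Proofs

We use the following maximal inequality twice. Let $H$ be a random entire function on $\mathbb C^d$ that is real on $\mathbb R^d$, and let $g\ge0$ be convex. Then
$$E\sup_{z\in[-\eta,\eta]^d}g(H(z))\le3^d\sup_{|z_1|=\dots=|z_d|=2\eta}E\,g(\operatorname{Re}H(z)).\tag{6.1}$$
Indeed, the Poisson formula in each coordinate writes $H(z)$ as an average of $\operatorname{Re}H$ over the torus, with a probability density bounded by $3^d$. Jensen's inequality gives (6.1). Holomorphic extensions of functions such as $D_a$ are used in [12] and [5] for a different purpose, namely counting fitted components.

**Proof of Lemma 1.** The inequality $\log(1+y)\le h(a)+ay$ gives $T(U)\le\mathcal C(a)$ for every certificate. The objective in (2.1) tends to $-\infty$ as $|w|\to\infty$. It is vaguely upper semicontinuous on sets of bounded mass, because $r_u(X_i)\to0$ as $|u|\to\infty$. Hence a maximizer $\hat w$ exists. Differentiating in the direction $\delta_u$ shows that the stated $a$ is a certificate. Differentiating in the direction $\hat w$ gives $n|\hat w|=\sum_i(1-a_i)$, so $T(U)=\mathcal C(a)$. □

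**Proof of Lemma 2.** Let $1\le m\le\sqrt n$. Choose a positive multiple $y$ of $r_v$ such that $b=y/(1+y)$ satisfies $n\mathbb Pb^2=m$, and put $a=1-b$. The function $b$ is log-concave. By the Brascamp–Lieb inequality [4], a density proportional to $\varphi$ times a log-concave function has covariance at most $I_d$. This applies to every exponential tilt of the density proportional to $b^2\varphi$. If $x_0$ is the mean of that density, it follows that
$$m\le n\mathbb P\big(b^2e^{z\cdot(x-x_0)}\big)\le me^{|z|^2/2},\qquad z\in\mathbb R^d.\tag{6.2}$$

Write $r_{v+z}=c(z)\,y\,e^{z\cdot(x-x_0)}$ with $c(z)>0$. Since $ay=b$ and $by\ge b^2$,
$$n\{D_a(v+z)-1\}\le c(z)\{H(z)-m\},\qquad H(z)=n(\mathbb P_n-\mathbb P)\big(be^{z\cdot(x-x_0)}\big).$$
By (6.2) and $b^4\le b^2$, we have $E|H(z)|^4\le C^dm^2$ when all $|z_j|=2$. By (6.1), $a$ fails to be a certificate on $U$ with probability at most $C^dm^{-2}$.

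For the cost, note that $h(a)\le4b^2+\log_+y$. The set $\{y>1\}$ has normal probability at most $4m/n$. It is therefore empty or a half-space at distance $x^*\ge\sqrt L/2$ from the origin. Conditionally on this half-space, $\log y$ is stochastically smaller than an exponential variable of mean $|v|/x^*\le16$. Hence $n\mathbb Ph(a)^k\le Cm$ for $k=1,2,4$, and $\Pr\{\mathcal C(a)>C'm\}\le Cm^{-2}$ for a suitable $C'$. Apply Lemma 1 with $m=t/C'$. For $t<C'$ the claim is trivial. □

**Proof of Lemma 3.** We perturb $a$ to a positive vector $a'$ with $D_{a'}(u)\le D_{a'}(0)$ on $U$. The inequality $\log r\le a'r-1-\log a'$ then gives $\Lambda_n(U)\le\sum_ih(a_i')$.

Put $r_u^\circ=r_u-1-u\cdot x$, which is at least $-|u|^2/2$. As in [1, 8], expand $r^\circ_u=\sum_{|k|\ge2}u^kH_k/k!$ in Hermite polynomials, where $k$ is a multi-index. For $|u|\le1$ and $z=1/(2\sqrt d)$, the Cauchy–Schwarz inequality gives
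$$(\mathbb P_nr_u^\circ)^2\le|u|^4e^{1/z}\sum_{|k|\ge2}z^{|k|}(\mathbb P_nH_k)^2/k!.$$
The sum has mean at most $(1-z)^{-d}/n\le e^{\sqrt d}/n$. Therefore
$$\omega':=\mathbb P_nb+d^2|\mathbb P_n(ax)|+\sup_{0<|u|\le1}|u|^{-2}|\mathbb P_nr_u^\circ|=O_P(1)\,\omega.$$

Let $q$ be the multiple of $e^{-\vartheta|x|^2/2}1\{|x|^2\le d/(1+\vartheta)\}$ with $\mathbb Pq=1$. Since $\Pr(|Z|^2\le d)\ge1/2$, the multiplier is at most $2(1+\vartheta)^{d/2}$. This gives $\mathbb Pq^2\le4e^{\vartheta^2d/2}$. By convexity, $\log(1+\vartheta)+(1-\vartheta)/(1+\vartheta)\le1-\vartheta/4$ on $[0,1]$, so
$$qr_u\le qe^{|x|^2/2}\le2e^{(1-\vartheta/4)d/2}\le n^{1-\vartheta/5}.$$
Also $\mathbb P(qx)=0$ and $\mathbb P(qxx^\top)\ge cI_d$. Shifting a centered ball decreases its Gaussian measure, so $\mathbb P(qr_u)\le e^{-\vartheta|u|^2/4}$.

With large probability, all monomials $p$ of degree at most two satisfy
$$\sup_u|(\mathbb P_n-\mathbb P)(pqr_u)|\le n^{-\vartheta/20}.$$
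To see this, apply Bernstein's inequality [3] on an $n^{-3}$-net of $\mathbb B(L)$. The net has $e^{O(L^2)}$ points, and each has failure probability at most $2\exp(-cn^{\vartheta/10}/d^2)$. The functions are $n^2$-Lipschitz in $u$ and smaller than $1/n$ in absolute value for $|u|>L$.

On this event, $\mathbb P_n(qr_u)\le2$, $\mathbb P_n(qxx^\top)\ge cI_d$ and $d^2|\mathbb P_n(qx)|=o(1)$. Using Taylor's formula for $|u|\le1$, we also obtain, with $c=c(\vartheta)$,
$$\mathbb P_n(qr_u^\circ)\le-c|u|^2\quad(|u|\le1),\qquad\mathbb P_n\{q(r_u-1)\}\le-c\quad(|u|\ge1).$$

Let $\eta=K\omega'$ for a large constant $K$. Define $a'=a+q\cdot(\eta+v\cdot x)$, with $v$ chosen so that $\mathbb P_n(a'x)=0$. For large $n$ we have $|v|\le C\omega'/d^2$, where $C$ does not depend on $K$. For $|u|\le1$,
$$D_{a'}(u)-D_{a'}(0)=\mathbb P_n(a'r_u^\circ)\le(\omega'-c\eta+Cd^{3/2}|v|)\,|u|^2.$$
For $u\in U$ with $|u|>1$, the certificate property gives
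$$D_{a'}(u)-D_{a'}(0)\le\mathbb P_nb-c\eta+4\sqrt d\,|v|.$$
If $K$ is large, both right sides are nonpositive and $0\le a'-a\le2\eta q$. Finally, $h(a+z)\le h(a)+\min(z,z^2)$ for $0<a\le1$ and $z\ge0$. Hence
$$\sum_ih(a_i')\le\mathcal C(a)+4n\min(\eta,\eta^2\mathbb P_nq^2),$$
and $\mathbb P_nq^2=O_P(e^{\vartheta^2d/2})$. □

**Proof of Lemma 4.** (i) The ratio defining $\beta$ equals
$$\sqrt{2\pi}\,e^{\gamma^2/2-\gamma z}\,(\phi/\bar\Phi)(z-\gamma),$$
and $x\le(\phi/\bar\Phi)(x)\le x_++1$. This gives the limit at zero. It also shows that the ratio vanishes as $z\to\infty$. The convergence is uniform for $\gamma$ bounded away from zero, since the ratio decreases in $\gamma$. Continuity, attainment of the supremum and the limit at infinity follow. Taking $z=0$ gives $\beta\ge1$.

(ii) The first bound follows from $\Gamma(d/2+1)\le d^{d/2}$. The other claims follow from (i), the identity
$$nE\psi(|Z|^2/2-L)=\frac{Vd}{2L}\int_0^\infty\psi(t)e^{-t}(1+t/L)^{d/2-1}dt,\tag{6.3}$$
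and $\int_0^\infty\psi(t)e^{-t}dt=1/2$. For the last claim, use also $\log2>1/2$.

(iii) By (3.1), $n\mathbb Pg_n^2\le C(L+d)\,n\mathbb Pg_n+o(1)$. It is therefore enough that $R_n/(L+d)\to\infty$. The left side of (6.3) increases with $d$, so it is at least $cL^2$ for $d\ge6$. For $d\ge4L$ it is at least $cnd$, by Jensen's inequality.

(iv) The integral equals $|S^{d-2}|\int_0^2e^{-zt}\{t(2-t)\}^{(d-3)/2}dt$. Replace $2-t$ by 2 and integrate over $(0,\infty)$. The density bound follows in polar coordinates. □

**Proof of Lemma 5.** (i) Let $\tau=(|Z|^2-\rho^2)/2$. As in (6.3),
$$n\mathbb Ph(1-b_1)=nE\psi(\tau)=\frac\kappa{\Gamma(d/2)}\int_0^\infty\psi(t)e^{-t}(\rho^2/2+t)^{d/2-1}dt\le(1+\epsilon)R_{2,n}.$$
Both $\psi$ and the last factor increase with $t$, so Chebyshev's association inequality gives $\Pr(\tau>0)\le2E\psi(\tau)$. Since $(2\pi)^{-d/2}\operatorname{vol}\mathbb B(\rho)\le V$,
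$$n\mathbb Pb_2^2\le AV+An\Pr(\tau>0)\le2(1+\epsilon)R_{1,n}+o(R_{2,n}).$$
Next, $n\mathbb Pb_3^2\le1.1^{-d}(Vd/\rho)\log(1+\rho)$. This is $o(V/\sqrt L)$ if $d\ge\frac14\log L$, and $o(2^{-d}V)$ otherwise.

Finally $b_2^2\le A\to0$ and $b_3^2\le Cd\,1.1^{-d}\to0$. Thus $h(1-b_j)\le(1+o(1))b_j^2/2$ for $j=2,3$. The claim follows from $h(a^*)\le\sum_jh(1-b_j)$.

(ii) Put $Y_u=a^*r_u/n$, $F(u)=n(\mathbb P_n-\mathbb P)Y_u$ and $S(u)=Eb^*(u+Z)$. Then
$$D_{a^*}(u)-1=F(u)-S(u).$$
Write $s=|u|$ and $y=2s-\rho$, and define
$$N_0(u)=n^{-1/2}e^{s^2/2-y_+^2/4},\qquad N_1(u)=\kappa^{-1}e^{-(\rho-s)_+^2/2}.$$
Since $a^*\le1\wedge(\lambda/\kappa)$,
$$Y_u(x)\le\frac{e^{-|x-u|^2/2}}{\lambda(x)\vee\kappa}\le N_1(u),\qquad\text{and}\qquad N_1(u)\le\kappa^{-1/2}N_0(u)\ \text{ if }s\le\rho.\tag{6.4}$$

Divide $U$ into $\lceil\sqrt d\log d\rceil^d=d^{(1/2+o(1))d}$ equal cubes. It suffices to show, uniformly over these small cubes $U'$, that
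$$\Pr\Big\{\sup_{U'}D_{a^*}>1\Big\}\le d^{-(1+\epsilon-o(1))d/2}.\tag{6.5}$$

Let $v$ now denote the center of $U'$. The concentric cube $2U'$ of twice the side has diameter at most $4/\log d$. Let $N$ be a constant multiple of $N_0$ or $N_1$, and let $\Psi(t)=e^t-1-t$. Suppose that
$$n\mathbb P\Psi\big(\theta Y_u/N(u)\big)\le K\quad\text{and}\quad S(u)\ge kN(u)\qquad\text{for all }u\in2U'.$$
We claim that
$$\Pr\Big\{\sup_{U'}D_{a^*}>1\Big\}\le3^d\exp\{K-(1-o(1))\theta k\}.\tag{6.6}$$

To prove this, set $H(z)=F(v+z)e^{-z\cdot\nabla\log N(v)}/N(v)$. The gradient of $\log N$ is 3-Lipschitz, so the event in (6.6) implies $\sup_{U'-v}H\ge(1-o(1))k$. For complex $z$, we have $|r_{v+z}|=r_ue^{|\operatorname{Im}z|^2/2}$ with $u=v+\operatorname{Re}z$. On the torus in (6.1), it follows that $\operatorname{Re}H(z)=n(\mathbb P_n-\mathbb P)g$ with $|g|\le(1+o(1))Y_u/N(u)$. Thus, for some $\theta'=(1-o(1))\theta$,
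$$Ee^{\theta'\operatorname{Re}H(z)}\le\exp\{n\mathbb P\Psi(\theta'|g|)\}\le e^K.$$
Now (6.1) and Markov's inequality give (6.6).

We apply (6.6) in four cases. In computing expectations, rotate so that $u=(s,0,\dots,0)$, and let $W=Z_2^2+\dots+Z_d^2$.

*Case 1: $|v|\ge3\rho/4$.* Take $N=N_1$ and $\gamma'=(d-2d^{2/3})/(2\rho)\sim\gamma_n$. If $s+Z_1\ge\rho-\gamma'$ and $W\ge d-d^{2/3}$, then $|u+Z|^2\ge\rho^2+d^{2/3}$ and $b_1(u+Z)=1-o(1)$. By the definition of $\beta$,
$$S(u)\ge(1-o(1))\bar\Phi(\rho-s-\gamma')\ge(1-o(1))\frac{\kappa N_1(u)}{\beta(\gamma')}.$$
So we may take $k=1+\epsilon-o(1)$.

For the moments, let $\bar Y(t)=e^{-(t-s)^2/2}/\{(\lambda(t)\vee\kappa)N_1(u)\}\le1$, where $\lambda(t)=ne^{-t^2/2}$. For integers $p\ge2$, (6.4) and Lemma 4(iv) give
$$n\mathbb P(Y_u/N_1)^p\le\Big(\frac\rho{ps}\Big)^{(d-1)/2}\int_0^\infty\lambda(t)\bar Y(t)^2(t/\rho)^{(d-1)/2}dt.$$
For $z\ge0$, the integrand is at most $\kappa e^{-(2s-\rho)z}$ at $t=\rho-z$, and at most $\kappa e^{-(\rho-d/(2\rho))z}$ at $t=\rho+z$. Since $d\le(1+o(1))\rho^2$, the integral is $O(\kappa/\rho)=O(1)$. We may therefore take
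$$\theta=\tfrac12d\log d-d\sqrt{\log d},\qquad K=C\sum_{p\ge2}\frac{\theta^p}{p!}(0.7p)^{-(d-1)/2}.$$
The terms with $p\le d/\log^2d$ sum to at most $e^{o(d)}1.4^{-d/2}$. The others sum to at most $Ce^\theta(0.7d/\log^2d)^{-(d-1)/2}$. Both bounds tend to zero, so (6.6) gives (6.5).

In the other three cases, $y\le\rho/2+o(1)$. From $\lambda(x)/\kappa\le e^{-\rho(x_1-\rho)}$ we get
$$n\mathbb PY_u^2\le n^{-1}e^{s^2}E\min\{1,e^{-2\rho(y+Z_1)}\}.$$
For $y\ge0$, the expectation is at most $\bar\Phi(y)+\phi(y)/(2\rho-y)$. Hence
$$n\mathbb PY_u^2\le\frac{CN_0(u)^2}{1+y_+},\qquad\text{and}\qquad n\mathbb PY_u^2\le N_0(u)^2\ \text{ if }y\le0.\tag{6.7}$$

*Case 2: $|v|<3\rho/4$ and $d>\log^2L$.* Let $\xi=d/(8\rho)$ and $x^*=(2s)\wedge(\rho-\xi)$. If $s+Z_1\ge x^*$ and $W\ge d/2$, then $(|u+Z|\wedge\rho)^2\ge x^{*2}+2\rho\xi-\xi^2$. Using $b_2$ and $0\le2s-x^*\le y_++\xi$, we obtain
$$S(u)\ge\frac{c\sqrt A}{\rho\sqrt n}\exp\Big\{\frac{s^2}2-\frac{(2s-x^*)^2}4+\frac{2\rho\xi-\xi^2}4\Big\}\ge\frac cL\,e^{\xi(\rho-y_+-\xi)/2}N_0(u).$$
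The last exponent is at least $d/50$, so $S\ge e^{d/60}N_0$. By (6.4) and (6.7), we can use (6.6) with $N=CN_0$, $\theta=K=1$ and $k=d^2$. This gives (6.5).

The last two cases use the identity
$$E\{e^{|u+Z|^2/4}g(u+Z)\}=2^{d/2}e^{s^2/2}\,Eg(2u+\sqrt2Z).\tag{6.8}$$

*Case 3: $(\rho-\log d)/2\le|v|<3\rho/4$ and $d\le\log^2L$.* Let $\ell=\ell(u)=1/(1+y_+)$, which lies in $[1/\rho,1]$. On the shell $\rho-\ell\le|x|\le\rho$ we have $b_3^2\ge1.1^{-d}/(2\ell\lambda)$.

Condition on $W\le1.05d$, an event of probability tending to one. The point $2u+\sqrt2Z$ lies in the shell if its first coordinate is in $[x^*-\ell,x^*]$, where now $x^*=(\rho^2-2W)^{1/2}\ge\rho-1.1d/\rho$. On this interval the $N(2s,2)$ density is at least $ce^{-y^2/4-0.28d}$. Since $y^2\le y_+^2+o(d)$, (6.8) gives
$$S(u)\ge(2e^{-0.56}/1.1)^{d/2}e^{-o(d)}\sqrt\ell\,N_0(u)\ge e^{cd}\sqrt\ell\,N_0(u),$$
because $2e^{-0.56}>1.14$.

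Take $N=d\sqrt{\ell(v)}\,N_0$. On $2U'$ we have $\ell(u)\sim\ell(v)$, and $\kappa\ge c\rho/d$. Thus (6.4) and (6.7) give $Y_u\le N(u)$ and $n\mathbb PY_u^2\le N(u)^2$. Again (6.6) applies with $\theta=K=1$ and $k=d^2$.

*Case 4: $|v|<(\rho-\log d)/2$ and $d\le\log^2L$.* Here $y\to-\infty$ and $d/\rho\to0$, so $\Pr(|2u+\sqrt2Z|\le\rho)\to1$ uniformly. Put $\theta^2=(1+\epsilon)d\log d$. Using $b_2$ and (6.8),
$$S(u)\ge(1-o(1))\sqrt{2^dA}\,N_0(u)\ge(1-o(1))\,\theta N_0(u).$$
By (6.4), $\theta Y_u/N_0\le\theta\kappa^{-1/2}\to0$. By (6.7), we may take $N=N_0$, $K=(1+o(1))\theta^2/2$ and $k=(1-o(1))\theta$. Then (6.6) gives (6.5), and (ii) is proved.

(iii) Now $b_3=0$, $\kappa=O(1)$ and $b^*\le1\wedge\sqrt{\kappa/\lambda}$. If $\alpha<2$, choose $0<\eta<\log(2/\alpha)$. Splitting at $|x|^2=(1+\eta)d$ gives
$$n(\mathbb Pb^*)^2\le Ce^{(1+\eta)d/2}+2n\mathbb Pb^{*2}\cdot\Pr\{|Z|^2>(1+\eta)d\}.$$
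The probability is at most $e^{-cd}$, and $n\mathbb Pb^{*2}=O(R_n)$ by (i). The claim follows from (3.4).

If $\alpha=2$, the density $g$ of $\tau$ satisfies $g(t)/g(0)=e^{-t}(1+2t/\rho^2)^{d/2-1}$ on its support. This ratio tends to one locally uniformly and is at most $e^{|t|/4}$ for $t<0$. Hence, for each fixed $k>0$ and large $n$,
$$\mathbb Pb^*\le E\min(1,e^{\tau/2})\le(4+2k)\,g(0)+E\psi(\tau)/\psi(k).$$
Also $g(0)=o(E\psi(\tau))$, by Fatou's lemma. Letting $k\to\infty$ gives $n\mathbb Pb^*=o(nE\psi(\tau))=o(R_n)$. □
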